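# Pooling Sources under High-dimensional Generalized Linear Models without Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step transfer learning algorithm of Tian and Feng (2023) begins by merging all sources into one sample. We ask whether merging is harmless when all sources have the same predictor distribution, as it is in linear regression. For logistic regression, the answer depends on the computing time allowed. The two-step algorithm can miss the minimax rate by a polynomial factor, even with standard Gaussian predictors. The merged sample nevertheless contains enough information: a new estimator attains the minimax rate for any number of sources of any sizes, with no condition comparing their Hessians. However, if noisy sparse parities are hard to learn, no polynomial-time estimator based on the merged sample improves on the target-only rate when the transferring level is $h=p^{-o(1)}$. With many small sources, this holds even if the sources are kept apart. For bounded predictors and abundant merged data the threshold is sharp, since polynomial time suffices whenever $h\le p^{-\gamma}$ for a fixed $\gamma>0$.

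## 1 Introduction

Auxiliary data often arrive as one merged file. A registry, for example, may hold records from hundreds of clinics, each contributing a few patients, with the clinic identifiers removed. A hospital that wants to fit its own risk model would like to borrow from this file. The $\mathcal A$-Trans-GLM algorithm of Tian and Feng (2023) suits this task, because it never asks which *source* an observation came from. It fits one generalized linear model (GLM) to the pooled data, then corrects the fit on the *target* data. Its minimax guarantee relies on their Assumption 4, which they discuss as homogeneity of the predictors. That assumption also involves the coefficients, through the nonlinear link. This suggests a basic question: *if there is no covariate shift at all, does pooling cost anything?*

In the linear model it does not (Li et al., 2022; see Bastani, 2021, for one source). For GLMs without Assumption 4, the squared error bound of Tian and Feng has an extra term $sh^2$, where $s$ is the sparsity and $h$ bounds the $\ell_1$-norms of the contrasts. Li et al. (2024) allow heterogeneous Hessians in GLMs, and He et al. (2024) allow heterogeneous covariances in linear models. Both fit a separate contrast for every source, so they need the source indices and are designed for large sources. For instance, Theorem 2 of He et al. requires of order $K^2s\log p$ observations in each of the $K$ sources. It is classical that averaging logistic models attenuates their coefficients (Gail et al., 1984; Zeger et al., 1988), but we know of no analysis of the effect on transfer rates. Bairaktari et al. (2022) prove computational hardness for a different problem, multitask learning of Boolean functions with shared features.

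We answer the question in three parts. First, identical Gaussian designs do not imply Assumption 4, and $\mathcal A$-Trans-GLM can then lose almost all the benefit of transfer. Second, with a common source design, neither Assumption 4 nor the source indices are needed for the minimax rate, even with one observation per source. Third, we locate a computational barrier that is caused by the link alone, and give polynomial-time algorithms outside it. Source indices can thus be useless for the rate and yet essential for attaining it efficiently.

Section 2 describes the setting and the algorithms. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the supplementary materials.

## 2 Methodology

We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b$ for $\min(a,b)$. For $f:\mathbb R\to\mathbb R$, let $\|f\|_{H^1}^2=\int f^2+\int (f')^2$, and recall that $\sup|f|\le\|f\|_{H^1}$. The constants $c,C$, and those hidden in $\lesssim$, depend only on quantities declared fixed. The radius $R$ and the tuning constants $C_\lambda,C_{\rm pen}$ are sufficiently large constants.

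### 2.1 Generalized linear models

We use only the mean structure of a GLM,
$$\mathbb E(y\mid x)=\psi'(x^Tw),\qquad y\in[0,1].$$
The main example is logistic regression, where $\psi'(t)=\sigma(t)=1/(1+e^{-t})$. The unit-variance Gaussian model and the Poisson model take this form after $y$ is replaced by $1\{y>0\}$. Then $\psi'(t)$ is the normal distribution function and $1-\exp(-e^t)$, respectively.

### 2.2 Target data, source data, and pooled estimators

The target has $n_0$ observations with coefficient $\beta\in\mathbb R^p$. Source $k\le K$ has $n_k\ge1$ observations with coefficient $w^{(k)}$, and $N=\sum_{k=1}^K n_k$. All observations are independent. For a fixed $B$, we assume
$$\|\beta\|_0\le s,\qquad \max_k\|w^{(k)}-\beta\|_1\le h,\qquad \|\beta\|\le B,\qquad \max_k\|w^{(k)}\|\le B.$$
Throughout, $p$ is large, $1\le s\le\sqrt p$ and $\log p\le n_0\le p\wedge N$. Put $\tau=\sqrt{\log p/n_0}$. The target loss is
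$$L_0(b)=\frac1{n_0}\sum_{i=1}^{n_0}\big\{\psi(b^Tx_i^{(0)})-y_i^{(0)}b^Tx_i^{(0)}\big\}.$$

An estimator is *pooled* if it receives the target sample, and the source observations $(x_i,y_i)_{i\le N}$ in random order without their source indices.

$\mathcal A$-Trans-GLM is pooled. Its transferring step computes the GLM Lasso $\hat w$ from all $N+n_0$ observations, with penalty $C_\lambda\sqrt{\log p/(N+n_0)}$. Its debiasing step returns $\hat w+\hat\delta$, where $\hat\delta$ minimizes $L_0(\hat w+\delta)+\lambda_\delta\|\delta\|_1$. We write $w^{\mathcal A}$ for the minimizer of the expected pooled loss.

### 2.3 Transferring with a mixture of offsets

Let $\pi^*$ be the distribution with mass $n_k/N$ at $w^{(k)}-\beta$. Under a common design, the merged sample has regression function
$$m(x)=\int\psi'(x^T(\beta+\delta))\,\pi^*(d\delta).$$
For a finitely supported distribution $\pi$, define the convex loss and the estimator
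$$L_\pi(b)=\frac1N\sum_{i=1}^N\Big\{\int\psi(x_i^T(b+\delta))\,\pi(d\delta)-y_ix_i^Tb\Big\},\qquad 
\hat b_\pi\in\arg\min_{\|b\|\le R}\{L_\pi(b)+\lambda\|b\|_1\},$$
where $\lambda=C_\lambda\sqrt{\log p/N}$. The point mass $\pi_0$ at zero gives the ordinary pooled Lasso.

The sources need not identify $\pi^*$. We therefore try a list of distributions and let the target choose. The list turns out to be short when it is built in the pseudometric
$$D(\pi,\pi')^2=\frac1N\sum_{i=1}^N\Big\|\int\psi'(\,\cdot+x_i^T\delta)\,(\pi-\pi')(d\delta)\Big\|_{H^1}^2,$$
which does not involve the unknown $\beta$.

> **Algorithm 1 (Mix-Trans-GLM).**
> 1. Let $\Pi_0=\{\pi_0\}$. For each $j\ge1$ with $2^j\tau^2\le1$, let $\Pi_j$ be a maximal $2^{j/2}\tau$-separated set, in $D$, of finitely supported distributions on $\{\delta:\|\delta\|_1\le2^j\tau,\ \|\delta\|\le R\}$.
> 2. *Transferring step.* Compute $\hat b_\pi$ for every $j$ and $\pi\in\Pi_j$.
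> 3. *Selection step.* Output the candidate minimizing $L_0(\hat b_\pi)+C_{\rm pen}2^j\tau^2\,1\{j\ge1\}$.

The algorithm uses neither $s$, $h$ nor $K$.

### 2.4 Debiasing along a dictionary

Given finite sets $\mathcal W,\mathcal D\subset\mathbb R^p$, let $\mathrm{Debias}(\mathcal W,\mathcal D,h)$ be the minimizer of $L_0$ over
$$\mathcal C=\mathcal W+h\,\mathrm{conv}(\pm\mathcal D),$$
projected onto the ball of radius $R$. This takes one convex program for each element of $\mathcal W$.

The next two algorithms take $h$ as input and run in polynomial time. Both simply output $\hat b_{\pi_0}$ when $h\le\tau$.

> **Algorithm 2 (rescaling).** Output $\mathrm{Debias}(\mathcal W,\{e_1,\dots,e_p\},h)$, where $\mathcal W=\{a\hat b_{\pi_0}:a\in p^{-1}\mathbb Z\cap[0,R]\}$.

The factor $a$ is the calibration slope of Cox (1958). Rescaled sources also appear in Lin et al. (2024).

> **Algorithm 3 (correction of fixed order $r$).** Split both samples into $r$ folds of nearly equal size. Set $b=\hat b_{\pi_0}$ on the first fold. On each later fold, with $\mathbb E_n$ denoting the source average, do the following.
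> 1. Define $Qf=\{\mathbb E_n[\psi''(x^Tb)xx^T]\}^{-1}\mathbb E_n[xf]$, and let $w=b+Q(y-\psi'(x^Tb))$.
> 2. For $1\le j<r$ and $\alpha\in\{1,\dots,p\}^j$, let $F_\alpha(x)=\psi^{(j+1)}(x^Tb)\,x_{\alpha_1}\cdots x_{\alpha_j}$.
> 3. Replace $b$ by $\mathrm{Debias}(\{w\},\{QF_\alpha\}_\alpha,2h)$.
>
> Output the final $b$.

## 3 Theory

**Assumption 1.** The fixed function $\psi$ is three times continuously differentiable, with $0\le\psi'\le1$, $\psi''>0$ and $\|\psi''\|_{H^1}<\infty$.

**Assumption 2.** All sources have the same unknown predictor law $P$, and the target has predictor law $P_0$. Both laws are centered. For a fixed $\kappa$ and all $v$, both satisfy $\mathbb Ee^{v^Tx}\le e^{\kappa\|v\|^2}$ and $\mathbb E(v^Tx)^2\ge\|v\|^2/\kappa$.

All three models in Section 2.1 satisfy Assumption 1. Our benchmark for the squared error is
$$\mathfrak R=\frac{s\log p}{N}+\Big(h\sqrt{\frac{\log p}{n_0}}\Big)\wedge h^2 .$$
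When $h\lesssim s\tau$ and $\mathfrak R\lesssim 1$, this is the minimax lower bound for linear and logistic regression (Theorem 2 of Li et al., 2022, and of Tian and Feng, 2023). The bound already holds with identical Gaussian designs and known source indices. Its first term comes from the instances $w^{(k)}\equiv\beta$, and its second from $w^{(k)}\equiv0$. For larger $h$, the target-only rate $s\tau^2$ is optimal.

### 3.1 Theory on $\mathcal A$-Trans-GLM

**Theorem 1 (Failure under identical Gaussian designs).** Consider logistic regression with $P=P_0=\mathcal N(0,I_p)$ and two sources of equal size. Let $0<h\le1$ and
$$\beta=s^{-1/2}(e_1+\dots+e_s),\qquad w^{(1)}=\beta+he_p,\qquad w^{(2)}=\beta-he_p.$$
Then $\|w^{\mathcal A}-\beta\|_1\ge ch^2\sqrt s$. Suppose also that $n_0\ge s\log p$ and $N\ge C(n_0+sh^{-4})\log p$, with $C$ large. Then, with probability tending to one as $p\to\infty$, $\mathcal A$-Trans-GLM satisfies
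$$\inf_{\lambda_\delta>0}\|\hat\beta-\beta\|^2\ge c\Big(h^4\wedge\frac s{n_0}\Big).$$

**Remark 1.** By Lemma 1 of Tian and Feng, the constant in their Assumption 4 is at least $ch\sqrt s$ here. For $h=1$ and $N\ge n_0^2$, even oracle tuning of $\lambda_\delta$ gains at most a factor $\log p$ over the target-only rate. If $s\asymp n_0^{0.9}$, the squared error is at least of order $n_0^{-0.1}$, while $\mathfrak R\asymp\sqrt{\log p/n_0}$.

### 3.2 Theory on Mix-Trans-GLM

**Theorem 2 (Pooling loses nothing in rate).** Under Assumptions 1 and 2, for all $h$, $K$ and $n_1,\dots,n_K$, Algorithm 1 satisfies
$$\mathbb P\big(\|\hat\beta-\beta\|^2\le C\mathfrak R\big)\ge1-C/p .$$

**Remark 2.** Without their Assumption 4, Theorem 3 of Tian and Feng gives $\mathfrak R+sh^2$, requires $h\lesssim s^{-1/2}$, and uses $h$ for tuning. Under a common source design, Theorem 2 removes all three limitations. It also allows $P_0\neq P$, and covers Poisson regression with unbounded predictors.

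### 3.3 Theory on polynomial-time estimators

Algorithm 1 is an exhaustive search. We now show that, under a standard conjecture, no efficient substitute exists.

For $T\subset\{1,\dots,d\}$ and $z\in\{\pm1\}^d$, let $\chi_T(z)=\prod_{j\in T}z_j$. A *noisy parity example* is a pair $(z,b)$, where $z$ is uniform and $b$ is $\chi_T(z)$ flipped with probability $1/4$. The *advantage* of a test is the absolute difference between its acceptance probabilities under two distributions.

**Assumption 3 (Noisy sparse parities are hard).** For every $A$ there is an odd $r\ge3$ such that the following holds for all large $d$. If $T$ is a uniformly random set of size $r$, no circuit of size $d^A$ distinguishes independent noisy parity examples from uniform bits with advantage $1/2$.

This is the nonuniform decision form of the usual conjecture. The best known algorithms take time $d^{\Theta(r)}$ (Feldman et al., 2009; Valiant, 2015).

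**Theorem 3 (No gain in polynomial time).** Consider logistic regression under Assumption 3, and fix $A,\gamma>0$. Let $p\to\infty$ with $h\ge p^{-o(1)}$, $s\tau^2\le p^{-\gamma}$ and $N\le p^A$. Let $\hat\beta$ be computed by a randomized circuit of size $p^A$. Suppose that either

1. $\hat\beta$ is pooled, or
2. $\hat\beta$ may use the source indices, and there are $K\le p^{1/4}$ sources, each of size $n=p^{o(1)}$.

Then for all large $p$ there is an instance on which
$$\mathbb P\Big(\|\hat\beta-\beta\|^2\ge c\,\frac{s\log p}{n_0}\Big)\ge\frac12 .$$
In this instance $\kappa=B=1$, and $P=P_0$ is a law on $\{\pm1\}^p$ with identity covariance. In case 1, the number $K$ of sources depends only on $A$, and each source has at least $N/(2K)$ observations.

**Theorem 4 (Efficiently solvable cases).** Under Assumptions 1 and 2, each of the following holds with probability at least $1-C/p$.

1. If $P$ is Gaussian, or if $K=1$, Algorithm 2 satisfies $\|\hat\beta-\beta\|^2\lesssim\mathfrak R$.
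2. For logistic regression with $h\le1$ and $\|x\|_\infty\le U$, where $U$ and $r$ are fixed, Algorithm 3 satisfies
$$\|\hat\beta-\beta\|^2\lesssim p/N+(h\tau\wedge h^2)+h^{2r}.$$

**Remark 3.** Consider pooled logistic regression with bounded predictors, $pn_0\le N\le p^A$, and $s\tau^2$ polynomially small. If $h\le p^{-\gamma}$, then Theorem 4 with $r\ge1/(2\gamma)$ attains $\mathfrak R$ in polynomial time. If $h=p^{-o(1)}$, for example a constant, then by Theorem 3 the best polynomial-time rate is that of the target-only Lasso.

**Remark 4.** Source indices make the instance in case 1 of Theorem 3 easy when $N\ge 2Kn_0$. One keeps a single source and applies Algorithm 2. Case 2 shows that the indices do not help when the sources are small. For example, take $h=1$, $K\asymp p^{1/4}$, $n_0\asymp p^{1/8}$ and $s\asymp n_0^{0.9}$. Up to logarithms, the minimax rate is $n_0^{-1/2}$ and the polynomial-time rate is $n_0^{-0.1}$. The linear model with identical designs has no such gap.

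## 4 Discussions

A nonlinear link changes the nature of pooling even without covariate shift. The pooled bias need not be small in $\ell_1$-norm. It still ranges over a set small enough for the target sample to search. That set depends on higher moments of the design, however, and these can be hard to find. Our results are theoretical, and we have not studied finite-sample performance.

Two questions remain. The first is whether $p/N$ in Theorem 4 can be replaced by $s\log p/N$. The second is whether the computational barrier exists for Poisson regression. Our reduction uses the fact that a binary distribution is determined by its mean.

# Supplementary Materials: Proofs

## S.1 Some lemmas

Lemmas 1–3 adapt standard arguments, in particular those of Negahban et al. (2012) and Koltchinskii and Mendelson (2015). Penalized selection from a net goes back to Barron and Cover (1991).

**Lemma 1.** Let $X$ have $n\ge\log p$ independent rows from $P$ or $P_0$, and fix $R'$. Statements (a) and (b) hold with probability at least $1-Ce^{-cn}$.

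(a) For all $v$, $\|Xv\|/\sqrt n\lesssim\|v\|+\sqrt{\log p/n}\,\|v\|_1$.

(b) For all $w$ with $\|w\|+\sqrt{\log p/n}\,\|w\|_1\le R'$ and all $\|v\|\le1$,
$$\frac1n\sum_i\big\{\psi(x_i^T(w+v))-\psi(x_i^Tw)-\psi'(x_i^Tw)x_i^Tv\big\}\ge c\|v\|^2-C\frac{\log p}n\|v\|_1^2 .$$

(c) Let $f:\mathbb R^p\to[0,1]$ be nonrandom, with $\mathbb E_P[x(f(x)-m(x))]=0$. With probability at least $1-C/p$, the source average $N^{-1}\sum_ix_i(f(x_i)-y_i)$ has $\ell_\infty$-norm $\lesssim\sqrt{\log p/N}$ and $\ell_2$-norm $\lesssim\sqrt{p/N}$.

**Lemma 2.** Let $L$ be convex and differentiable. Let $\hat w$ minimize $L+\lambda\|\cdot\|_1$ over a convex set containing $w$. Suppose that $\|w_{S^c}\|_1\le g$ for some $|S|\le s$, and that for all $\|v\|\le1$,
$$|\nabla L(w)^Tv|\le\tfrac\lambda2\|v\|_1+\epsilon\|v\|,$$
$$\delta L(v):=L(w+v)-L(w)-\nabla L(w)^Tv\ge c\|v\|^2-C\lambda^2\|v\|_1^2 .$$
If $\rho=\sqrt s\lambda+\epsilon+\sqrt{\lambda g}$ is below a small constant, then $\|\hat w-w\|\lesssim\rho$ and $\lambda\|\hat w-w\|_1\lesssim\rho^2$.

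**Lemma 3.** Let $\mathcal E(b)=\mathbb E[L_0(b)-L_0(\beta)]$ and $\Delta(b)=L_0(b)-L_0(\beta)-\mathcal E(b)$.

(a) For all $v$, $c(\|v\|^2\wedge\|v\|)\le\mathcal E(\beta+v)\le C\|v\|^2$. For each $v$ and $t>0$, $|\Delta(\beta+v)|\le C\|v\|\sqrt{t/n_0}$ with probability at least $1-2e^{-t}$.

(b) Let $\mathcal W,\mathcal D$ be independent of the target sample, with at most $p^{C}$ elements each and $\max_{a\in\mathcal D}\|a\|\le C$. With probability at least $1-C/p$,
$$\|\mathrm{Debias}(\mathcal W,\mathcal D,h)-\beta\|^2\lesssim\mathrm{dist}(\beta,\mathcal C)^2+h\tau+\tau^2 .$$

From now on, densities on a discrete cube are taken with respect to the uniform law.

**Lemma 4.** Under Assumption 3, for every $A$ there is an odd $r\ge3$ with the following property for large $d$. Draw a circuit of size at most $d^A$, together with at most $d^A$ numbers $\theta_i\in[-\frac12,\frac12]$, from any joint distribution that does not depend on $T$. Let $a_T$ be the overall acceptance probability when the inputs $z_i\in\{\pm1\}^d$ are conditionally independent with densities $1+\theta_i\chi_T$. Let $a_0$ be that probability for uniform inputs. Then, for a uniform set $T$ of size $r$,
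$$\mathbb E_T(a_T-a_0)^2\le3/d.$$

## S.2 Proof of lemmas

### S.2.1 Proof of Lemma 1

(a) Let $V=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt{n/\log p}\}$, and let $\Sigma$ be the covariance of a row. The set $\Sigma^{1/2}V$ has radius $O(1)$ and Gaussian width $O(\sqrt n)$. The matrix deviation inequality (Vershynin, 2018, Section 9.1) gives $\sup_V\|Xv\|\lesssim\sqrt n$ with probability at least $1-2e^{-n}$. Rescaling gives (a).

(b) By the Paley–Zygmund inequality, there is a constant $a>0$ with $\mathbb P(|x^Tv|\ge2a)\ge4a$ for all unit $v$. Take a $(1/a)$-Lipschitz function $\phi$ with $1\{|u|\ge2a\}\le\phi(u)\le1\{|u|\ge a\}$.

Consider unit vectors in the cone $\|v\|_1\le c_1\sqrt{n/\log p}\,\|v\|$. By symmetrization and contraction, the expected supremum of $|n^{-1}\sum_i\phi(x_i^Tv)-\mathbb E\phi(x^Tv)|$ over these vectors is at most $Cc_1/a$. This is at most $a$ when $c_1$ is small. By bounded differences, with probability at least $1-e^{-2a^2n}$, every $v$ in the cone has $|x_i^Tv|\ge a\|v\|$ for at least $2an$ indices.

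Let $v$ be in the cone with $\|v\|\le1$. By (a) and Markov's inequality, at most $an$ indices have $|x_i^Tw|+|x_i^Tv|>M$, where $M$ is a large constant. So at least $an$ summands in (b) are at least $\frac12a^2\|v\|^2\min_{[-M,M]}\psi''$, and the others are nonnegative. Outside the cone, the right side of (b) is negative when $C$ is large.

(c) The summands are independent sub-Gaussian vectors, since $|f-y_i|\le1$. The sources share the law $P$, so the means of the summands add up to $N\,\mathbb E_P[x(f-m)]=0$. Apply Hoeffding's inequality to each coordinate, and to each point of a $1/2$-net of the sphere. ∎

### S.2.2 Proof of Lemma 2

Let $v=t(\hat w-w)$ with $t=1\wedge\|\hat w-w\|^{-1}$. By convexity, the objective at $w+v$ is at most its value at $w$. Also, $\|w\|_1-\|w+v\|_1\le2\sqrt s\|v\|+2g-\|v\|_1$. Hence
$$0\le\delta L(v)\le2\rho\|v\|+2\rho^2-\tfrac\lambda2\|v\|_1 .$$
It follows that $\lambda\|v\|_1\le4\rho\|v\|+4\rho^2\le8\rho$. The curvature condition now gives $c\|v\|^2\le2\rho\|v\|+C\rho^2$, so $\|v\|\lesssim\rho$. For small $\rho$ this forces $t=1$, and both claims follow. ∎

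### S.2.3 Proof of Lemma 3

(a) We have $\mathcal E(\beta+v)=\mathbb E\int_0^1(1-t)\psi''(x^T\beta+tx^Tv)(x^Tv)^2dt$. The upper bound holds because $\psi''$ is bounded.

For $\|v\|\le1$, the event $\{|x^Tv|\ge a\|v\|,\ |x^T\beta|+|x^Tv|\le M\}$ has probability at least $a$ when $M$ is large. This gives the lower bound, and convexity extends it to $\|v\|>1$.

The map $u\mapsto\psi(u)-yu$ is 1-Lipschitz. Each loss difference is therefore sub-Gaussian with norm $O(\|v\|)$, and Hoeffding's inequality gives the tail bound.

(b) For $w\in\mathcal W$, let $Z_w$ be the supremum of $|\Delta(b)-\Delta(w)|$ over $b\in w+h\,\mathrm{conv}(\pm\mathcal D)$. Let $\varepsilon_i$ be random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $u>0$,
$$\mathbb Ee^{uZ_w}\le\mathbb E\exp\Big(4uh\max_{a\in\mathcal D}\Big|\frac1{n_0}\sum_i\varepsilon_ia^Tx_i^{(0)}\Big|\Big)\le2|\mathcal D|e^{Cu^2h^2/n_0}.$$
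Combine this with (a) and a union bound. With probability at least $1-C/p$, every $w\in\mathcal W$ has $Z_w\lesssim h\tau$ and $|\Delta(w)|\lesssim\tau\|w-\beta\|$. Hence $|\Delta(b)|\lesssim\tau(\|b-\beta\|+h)$ on $\mathcal C$.

Compare the minimizer $\beta+v$ with the point of $\mathcal C$ nearest to $\beta$. This gives
$$c(\|v\|^2\wedge\|v\|)\le C\tau\|v\|+C\{\mathrm{dist}(\beta,\mathcal C)^2+h\tau+\tau^2\}.$$
If the braced term is below a small constant, the claim follows, since projection does not increase the error. Otherwise the projection makes the claim trivial. ∎

### S.2.4 Proof of Lemma 4

Assumption 3 remains true with advantage $1/d$ in place of $1/2$. Indeed, run a circuit with advantage $1/d$ on $d^3$ fresh batches, permuting the coordinates of each batch independently at random. The outputs are i.i.d. under each hypothesis, so thresholding their sum has advantage tending to one. The random choices can then be fixed. By averaging, the bound also applies to random circuits.

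Let $(z,b)$ be a noisy parity example. Since $r$ is odd, $bz$ has density $1+\chi_T/2$. Multiplying it by an independent sign with mean $2\theta_i$ gives density $1+\theta_i\chi_T$. These operations map uniform bits to a uniform vector. Thus $|\mathbb E_Ta_T-a_0|\le1/d$, provided $r$ is chosen for a large enough size exponent.

Apply the same argument to the conjunction of two independent copies of the test. This gives $|\mathbb E_Ta_T^2-a_0^2|\le1/d$. Expanding the square finishes the proof. ∎

## S.3 Proof of theorems

Let $Z\sim\mathcal N(0,1)$, and define
$$\nu(u)=\mathbb E\psi''(uZ),\qquad G(u)=u\nu(u)=\mathbb E[Z\psi'(uZ)].$$
Then $G(0)=0$ and $G'(u)=\mathbb E[Z^2\psi''(uZ)]>0$. For $x\sim\mathcal N(0,\Sigma)$, Stein's identity gives
$$\mathbb E[x\psi'(x^Tw)]=\nu(\|w\|_\Sigma)\,\Sigma w,\qquad\|w\|_\Sigma^2=w^T\Sigma w.\tag{1}$$

### S.3.1 Proof of Theorem 1

**Transferring step.** By (1), $w^{\mathcal A}=a\beta$, where
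$$G(a)=\frac{n_0}{N+n_0}\,\nu(1)+\frac N{N+n_0}\,\nu\big(\sqrt{1+h^2}\big).$$
For the logistic link, $G'\le1/4$, and $\nu'(u)=\mathbb E[Z\psi'''(uZ)]\le-c$ on $[1,\sqrt2]$. Since $G(1)=\nu(1)$, we get $0<a<1$ and $1-a\ge ch^2$. This proves the first claim.

Put $u=\hat w-a\beta$ and $\rho_0=h^2\wedge\sqrt{s/n_0}$. Apply Lemmas 1 and 2, counting the target as a source. They give
$$\|u\|\lesssim\sqrt{s\log p/N},\qquad \|u\|_1\lesssim s\sqrt{\log p/N}.$$
Let $c_*>0$ be a small constant. The conditions on $N$ and $n_0$ ensure that $\|u\|+\tau\|u\|_1\le c_*\rho_0$.

**Debiasing step.** Let $X$ be the target design, $S=\{1,\dots,s\}$ and $g^0=\nabla L_0(\beta)$. Since $\mathbb E\|g^0_S\|^2\le s/n_0$, we have $\|g^0_S\|=o_p(\sqrt s\tau)$.

Given $X_S$ and the responses, the other coordinates of $g^0$ are i.i.d. centered Gaussians. Their variance is at least $c/n_0$ with probability tending to one. The expected number of them exceeding $\sqrt{(\log p)/2}$ standard deviations is of order $p^{3/4}/\sqrt{\log p}\gg s$. So, with probability tending to one, some set $J$ of size $s$ has $\|g^0_J\|\ge c\sqrt s\tau$. None of these events involves $\lambda_\delta$.

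Suppose that $v=\hat\beta-\beta$ has $\|v\|\le c_*\rho_0$ for some $\lambda_\delta>0$. We have $\hat\delta=(1-a)\beta+v-u$ and $\|v-u\|\le2c_*h^2$. Hence at least $s/2$ coordinates of $\hat\delta_S$ are nonzero.

Let $g=\nabla L_0(\hat\beta)$. The KKT conditions give $|g_j|=\lambda_\delta$ on these coordinates, and $\|g\|_\infty\le\lambda_\delta$. Therefore $\|g_J\|\le\sqrt2\|g_S\|$.

Next, $g-g^0=X^T\{\psi'(X\hat\beta)-\psi'(X\beta)\}/n_0$. By Lemma 1(a), $X_J$ and $X_S$ have operator norm $O(\sqrt{n_0})$. Thus
$$c\sqrt s\tau\le\|g_J^0\|\le\sqrt2\|g_S^0\|+C\|Xv\|/\sqrt{n_0},$$
and so $\|Xv\|/\sqrt{n_0}\gtrsim\sqrt s\tau$.

On the other hand, the KKT conditions place the signed active columns of $X$ in one affine hyperplane of $\mathbb R^{n_0}$. Gaussian columns are almost surely in general position, so $\|\hat\delta\|_0\le n_0$. Then $v-u$ has at most $2n_0$ nonzero entries, and Lemma 1(a) gives
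$$\frac{\|Xv\|}{\sqrt{n_0}}\lesssim\sqrt{\log p}\,\|v-u\|+\|u\|+\tau\|u\|_1\lesssim c_*\sqrt s\tau .$$
This is a contradiction when $c_*$ is small. ∎

### S.3.2 Proof of Theorem 2

The error is always at most $2R$, so we may assume that $\mathfrak R$ is below a small constant. Work on the events of Lemma 1 for the source design $X$, with $f=m$ in part (c).

**Size of the lists.** Equip $(H^1)^N$ with the squared norm $N^{-1}\sum_i\|\cdot\|_{H^1}^2$. Define
$$\Phi(\delta)=\big(\psi'(\cdot+x_i^T\delta)-\psi'(\cdot)\big)_{i\le N}.$$
Then $D(\pi,\pi')$ is the distance between $\int\Phi\,d\pi$ and $\int\Phi\,d\pi'$. Minkowski's integral inequality gives $\|\psi'(\cdot+a)-\psi'(\cdot+a')\|_{H^1}\le|a-a'|\,\|\psi''\|_{H^1}$. Hence
$$\|\Phi(\delta)-\Phi(\delta')\|\lesssim\|X(\delta-\delta')\|/\sqrt N.\tag{2}$$

By Lemma 1(a), the columns of $X$ have norm $O(\sqrt N)$. By (2) and the Sudakov–Fernique inequality, the image under $\Phi$ of $\{\|\delta\|_1\le2^j\tau\}$ has Gaussian width $\lesssim2^j\tau\sqrt{\log p}$. Its convex hull has the same width. Sudakov's minoration (Vershynin, 2018, Chapter 7) now gives
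$$2^{j/2}\tau\sqrt{\log|\Pi_j|}\lesssim2^j\tau\sqrt{\log p},\qquad\text{that is,}\qquad\log|\Pi_j|\lesssim2^j\log p.\tag{3}$$
Inequality (2) also gives $D(\pi_0,\pi^*)\lesssim h$.

**Transferring step.** We claim that every listed $\pi$ satisfies
$$\|\hat b_\pi-\beta\|\lesssim\sqrt s\lambda+D(\pi,\pi^*).\tag{4}$$
We may assume that the right side is small. Write
$$\nabla L_\pi(\beta)=\frac1N\sum_ix_i(m(x_i)-y_i)+\frac1N\sum_ix_i\int\psi'(x_i^T\beta+x_i^T\delta)\,(\pi-\pi^*)(d\delta).$$
By Lemma 1(c), the first term has $\ell_\infty$-norm at most $\lambda/4$. Since $\sup|f|\le\|f\|_{H^1}$, the inner product of the second term with $v$ is at most $D(\pi,\pi^*)\|Xv\|/\sqrt N$ in absolute value. By Lemma 1(a), this is at most $CD(\pi,\pi^*)\|v\|+\lambda\|v\|_1/4$.

For $\delta$ in the support of $\pi\in\Pi_j$, we have $\|\beta+\delta\|\le2R$ and
$$\sqrt{\log p/N}\,\|\beta+\delta\|_1\le B\sqrt{s\log p/N}+2^j\tau^2\lesssim1.$$
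Apply Lemma 1(b) at $w=\beta+\delta$ and integrate over $\pi$. This gives the curvature condition of Lemma 2, which yields (4).

**Selection step.** Condition on the sources. Apply Lemma 3(a) to each $b=\hat b_\pi$ with $\pi\in\Pi_j$, taking $t=\log(2^jp|\Pi_j|)$. By (3), $t\lesssim2^j\log p$. With probability at least $1-C/p$, every candidate then satisfies
$$c\|b-\beta\|^2-C_12^j\tau^2\le L_0(b)-L_0(\beta)\le C\|b-\beta\|^2+C_12^j\tau^2.\tag{5}$$
Take $C_{\rm pen}\ge2C_1$.

If the selected level is $0$, then $\hat\beta=\hat b_{\pi_0}$. Otherwise, compare $\hat\beta$ with $\hat b_{\pi_0}$. The penalty of $\hat\beta$ absorbs both error terms from (5). In either case,
$$\|\hat\beta-\beta\|^2\lesssim\|\hat b_{\pi_0}-\beta\|^2\lesssim s\lambda^2+h^2.\tag{6}$$
This proves the theorem when $h\le\tau$.

When $h>\tau$, take the least $j\ge1$ with $2^j\tau\ge h$. Then $2^j\tau^2\le2h\tau\le1$, so level $j$ is used by the algorithm. By maximality, some $\pi\in\Pi_j$ has $D(\pi,\pi^*)^2\le2h\tau$. Comparing $\hat\beta$ with $\hat b_\pi$ through (5), and using (4), gives $\|\hat\beta-\beta\|^2\lesssim s\lambda^2+h\tau$. ∎

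### S.3.3 Proof of Theorem 3

A contrast supported on $r$ coordinates puts a small parity term into the logistic mean. We correlate that parity with $x^T\beta$, so that it cancels the signal in the sources.

Let $d=\lfloor p^{3/4}/2\rfloor$. For a given $\beta$, the test used below runs $\hat\beta$ and compares $\|\hat\beta-\beta\|$ with a threshold. Its size is at most $d^{A'}$, where $A'$ depends only on $A$. Take $r$ from Lemma 4 for $A'$. In case 1, set $n=1$ in the formulas below.

**Step 1: the cancellation.** For $\zeta$ uniform on $\{\pm1\}^r$, define
$$f_0(t)=\mathbb E\,\sigma\Big(t+\eta\sum_j\zeta_j\Big),\qquad f_1(t)=\mathbb E\Big[\sigma\Big(t+\eta\sum_j\zeta_j\Big)\prod_j\zeta_j\Big].$$
Applying the fundamental theorem of calculus $r$ times gives $f_1(t)=\eta^r\,\mathbb E\,\sigma^{(r)}(t+\eta\sum_jU_j)$, where the $U_j$ are independent and uniform on $[-1,1]$.

All odd Taylor coefficients of $\tanh$ are nonzero, so $\sigma^{(r)}(0)\ne0$. Choose $t_r,c_r\in(0,1)$ such that $|\sigma^{(r)}|\ge c_r$ on $[-2t_r,2t_r]$. Set
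$$\eta=\frac1r\Big(h\wedge t_r\wedge\frac1{100n}\Big),\qquad t_0=t_r\wedge\frac{c_r\eta^r}{100n}.$$
Both are $p^{-o(1)}$. For $|t|\le t_0$, we have $|f_0(t)-\frac12|\le t_0/4$ and $c_r\eta^r\le|f_1(t)|\le1/200$. Thus $g=(\frac12-f_0)/f_1$ satisfies
$$|g(t)|\le\frac1{400n},\qquad f_0(t)+g(t)f_1(t)=\frac12.\tag{7}$$

**Step 2: the common design.** Use one block in case 1 and $K$ blocks in case 2. Write $x=(x',z_1,z_2,\dots)$, with blocks $z_k\in\{\pm1\}^d$. The remaining part $x'$ is uniform on $\{\pm1\}^q$, where $q\ge p/2$.

The vector $\beta$ will be supported on the coordinates of $x'$. Let $t=t(x')$ be $x^T\beta$ clipped to $[-t_0,t_0]$. Draw independent uniform $r$-sets $T_k$. Given $x'$, let the blocks be independent with densities $1+g(t)\chi_{T_k}$. For fixed sets $T_k$, this defines the law $P=P_0$.

Since $r\ge3$, this law is centered and has identity covariance. For one block,
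$$\mathbb E(e^{v^Tz_k}\mid x')=\prod_j\cosh v_j\cdot\Big(1+g(t)\prod_{j\in T_k}\tanh v_j\Big)\le e^{\|v\|^2/2}\big(1+\|v\|^2/2\big)\le e^{\|v\|^2}.$$
So Assumption 2 holds with $\kappa=1$.

We will take $\|\beta\|=\epsilon$, where $\epsilon^2=c_*s\tau^2$ for a small constant $c_*$. Replace $x^T\beta$ by $t$ in all response probabilities. By Hoeffding's inequality, this changes the law of the data by at most $2(N+n_0)e^{-t_0^2/(2\epsilon^2)}=o(1)$ in total variation. We work with this clipped experiment from now on.

**Step 3: a null experiment.** Under $\mathbb Q_\beta$, all predictors are uniform, all source responses are independent fair coins, and target responses have mean $\sigma(t)$.

At most a fraction $2^s(s/q)^{s/2}$ of the $s$-subsets of $\{1,\dots,q\}$ share more than $s/2$ elements with a given one. A greedy choice of supports therefore gives $M$ vectors, each with $s$ entries equal to $\epsilon/\sqrt s$, such that their pairwise distances are at least $\epsilon$ and $\log M\ge cs\log p$. For two of these vectors,
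$$\mathrm{KL}(\mathbb Q_\beta\,\|\,\mathbb Q_{\beta'})\le n_0\|\beta-\beta'\|^2/8\le n_0\epsilon^2/4.$$
When $c_*$ is small, Fano's inequality shows that one of them satisfies $\mathbb Q_\beta(\|\hat\beta-\beta\|<\epsilon/2)\le1/4$. Fix this $\beta$.

Our test accepts when $\|\hat\beta-\beta\|\le\epsilon/4$ and rejects when $\|\hat\beta-\beta\|\ge\epsilon/2$. This needs only $O(\log p)$ bits of precision. It remains to construct random instances on which its average acceptance probability is within $o(1)$ of that under $\mathbb Q_\beta$. The error then exceeds $\epsilon/4$ with average probability at least $3/4-o(1)$, so some instance has the required property. All contrasts below have $\ell_1$-norm $r\eta\le h$, and all coefficients have norm at most one.

**Step 4: pooled estimators.** Write $T=T_1$ and $z=z_1$. Use $K=2^{r-1}$ sources, indexed by the sign vectors $\xi\in\{\pm1\}^T$ with $\prod_j\xi_j=1$. Source $\xi$ has contrast $\eta\xi$ on $T$.

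Draw the source sizes from the uniform multinomial distribution. With probability tending to one, they all exceed $N/(2K)$. Averaged over the sizes, the shuffled source sample is i.i.d., with
$$\mathbb P(y=1\mid x)=f_0(t)+f_1(t)\chi_T(z).$$
Put $Y=2y-1$. By (7), the density of $(x',z,y)$ is
$$(1+g\chi_T)\{1+2Yf_1(\chi_T-g)\}=1+\theta\chi_T,\qquad\theta=g+2Yf_1(1-g^2).$$
Here $\theta$ depends only on $(x',y)$, and $|\theta|\le1/2$.

Thus the pairs $(x',y)$ have exactly their law under $\mathbb Q_\beta$, in the sources and in the target. Given these pairs, the blocks are independent. Their densities are $1+\theta\chi_T$ in the sources and $1+g\chi_T$ in the target. By Lemma 4, the acceptance probabilities differ by at most $\sqrt{3/d}$.

**Step 5: small sources with indices.** Give source $k$ the contrast equal to $\eta$ on the coordinates $T_k$ of block $k$, and zero elsewhere. We use a hybrid argument.

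Obtain $H_k$ from the clipped experiment by two changes. Make blocks $1,\dots,k$ uniform in every observation, and replace the responses of sources $1,\dots,k$ by fair coins. Then $H_0$ is the clipped experiment and $H_K=\mathbb Q_\beta$.

To compare $H_{k-1}$ with $H_k$, fix $T_{k+1},\dots,T_K$ and write $T=T_k$. Let $\omega=(x_i',z_{k,i},y_i)_{i\le n}$ be the indicated part of source $k$. Under $H_k$, it is uniform. Under $H_{k-1}$, it has density
$$\Lambda_T(\omega)=\prod_{i=1}^n\{1+g(t_i)\chi_T(z_{k,i})\}\cdot2\sigma\Big(Y_i\Big(t_i+\eta\sum_{j\in T}z_{k,ij}\Big)\Big)\le2 .$$
The bound uses $2\sigma(u)\le1+|u|/2$ and the choices of $\eta$ and $t_0$.

Let $\omega$ be uniform. By (7), $\Lambda_T$ has conditional mean one given $(x_i',y_i)_{i\le n}$. If $T\cap T'=\emptyset$, then $\Lambda_T$ and $\Lambda_{T'}$ are conditionally independent. Hence $\bar\Lambda=\mathbb E_T\Lambda_T$ satisfies
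$$\mathbb E_\omega(\bar\Lambda-1)^2\le4\,\mathbb P(T\cap T'\ne\emptyset)\le4r^2/d,$$
where $T'$ is an independent copy of $T$.

Now condition on $\omega$, and set aside the $k$-th blocks of the observations outside source $k$. The rest of the data has the same law in both hybrids, and this law does not depend on $T$. This is because no response outside source $k$ depends on block $k$. Given the rest, the blocks set aside are independent. They have densities $1+g(t)\chi_T$ under $H_{k-1}$, and are uniform under $H_k$.

Let $a_T(\omega)$ and $a_0(\omega)$ be the acceptance probabilities given $\omega$ in the two hybrids. Lemma 4 gives $\mathbb E_T(a_T(\omega)-a_0(\omega))^2\le3/d$ for every $\omega$. The two overall acceptance probabilities therefore differ by at most
$$\big|\mathbb E_{T,\omega}[\Lambda_T(a_T-a_0)]\big|+\big|\mathbb E_\omega[(\bar\Lambda-1)a_0]\big|\le\frac{2\sqrt3+2r}{\sqrt d}.$$
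Summing over $k$ gives $O(K/\sqrt d)=O(p^{-1/8})$. ∎

### S.3.4 Proof of Theorem 4

When $h\le\tau$, both claims follow from the bound on $\hat b_{\pi_0}$ in (6). Let $h>\tau$. The outputs are bounded, so we may assume that each claimed bound is below a small constant.

**Part 1.** Let $P=\mathcal N(0,\Sigma)$. Put
$$\nu_k=\frac{n_k}N\,\nu(\|w^{(k)}\|_\Sigma),\qquad z=\sum_k\nu_kw^{(k)},\qquad u_*=\max_k\|w^{(k)}\|_\Sigma.$$
Since $\|z\|_\Sigma\le G(u_*)$, there is $u\le u_*$ with $G(u)=\|z\|_\Sigma$. The vector $\bar w=z/\nu(u)$ has $\|\bar w\|_\Sigma=u$. By (1), it satisfies $\mathbb E_P[x(\psi'(x^T\bar w)-m(x))]=0$.

The number $a=\nu(u)/\sum_k\nu_k$ lies between two positive constants. Moreover, $a\bar w$ is a convex combination of the $w^{(k)}$, so $\|a\bar w-\beta\|_1\le h$. When $K=1$, the same conclusions hold for any $P$, with $\bar w=w^{(1)}$ and $a=1$.

In both cases $\|\bar w\|\le R$, and $\bar w$ has $\ell_1$-norm $O(h)$ outside the support of $\beta$. Lemmas 1 and 2 give $\|\hat b_{\pi_0}-\bar w\|^2\lesssim s\lambda^2+h\lambda$. Rounding $a$ to the grid shows that
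$$\mathrm{dist}(\beta,\mathcal C)^2\lesssim s\lambda^2+h\lambda+p^{-2}\lesssim\mathfrak R.$$
Lemma 3(b) finishes this part.

**Part 2.** Condition on the split and on the earlier folds. The current fold is then an instance of our model, with its own $\pi^*$ and $m$. Put $e=\|b-\beta\|$.

All derivatives of $\sigma$ are bounded, and $|x^T\delta|\le Uh$ on the support of $\pi^*$. Expand $m$ in $x^T\delta$ to order $r-1$, and then expand around $x^Tb$. This gives
$$m(x)-\psi'(x^Tb)=\psi''(x^Tb)\,x^T(\beta-b)+\sum_\alpha\theta_\alpha F_\alpha(x)+\mathrm{rem}(x),\tag{8}$$
where $\theta_\alpha=\frac1{j!}\int\delta_{\alpha_1}\cdots\delta_{\alpha_j}\,d\pi^*$ for $\alpha$ of length $j$. We have
$$\sum_\alpha|\theta_\alpha|\le\sum_{j\ge1}\frac{h^j}{j!}\le2h,\qquad|\mathrm{rem}(x)|\lesssim|x^T(\beta-b)|^2+h|x^T(\beta-b)|+h^r.$$

Recall that $p/N$ is small. The following three facts hold with probability at least $1-C/p$.

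- The population matrix $\mathbb E[\psi''(x^Tb)xx^T]$ is at least $cI$, by the argument for Lemma 3(a). Sub-Gaussian covariance concentration then gives $\mathbb E_n[\psi''(x^Tb)xx^T]\succeq cI$ and $\mathbb E_n[xx^T]\preceq CI$. Hence $\|Qf\|\lesssim(\mathbb E_nf^2)^{1/2}$ for all $f$, and in particular $\|QF_\alpha\|\lesssim1$.
- By Lemma 1(c), $\|Q(y-m)\|\lesssim\sqrt{p/N}$.
- By Chebyshev's inequality, $(\mathbb E_n\mathrm{rem}^2)^{1/2}\lesssim e^2+he+h^r$.

The operator $Q$ maps the first term on the right of (8) to $\beta-b$. Therefore
$$\Big\|w-\sum_\alpha\theta_\alpha QF_\alpha-\beta\Big\|\lesssim e^2+he+h^r+\sqrt{p/N}.$$
Let $\rho=\sqrt{p/N}+\sqrt{h\tau}$, which is at most one. By Lemma 3(b), the errors after successive folds satisfy
$$e_{i+1}\lesssim e_i^2+he_i+h^r+\rho .$$
By (6), $e_1\lesssim h+\rho$. Induction gives $e_i\lesssim h^i+\rho$ for $i\le r$, and the case $i=r$ is the claim. ∎
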